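\documentclass[a4paper,UKenglish]{lipics-v2016}
\usepackage{amsthm,amsmath,amssymb}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\pay}{pay}
\DeclareMathOperator{\mem}{mem}
\DeclareMathOperator{\push}{push}
\DeclareMathOperator{\pop}{pop}
\newtheorem{claim}{Claim}

\begin{document}

\title{Lower bounds for play statistics in mean-payoff and parity games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Calude et al.\ reduce parity games to reachability games by attaching a small statistic to the play. We show that mean-payoff games admit no such reduction, even if the statistic reads the vertices of the play and consults both players. With $n$ vertices and weights bounded by $W\leq 2^{n/40}$, it needs $\Omega(nW/\log^2(nW))$ states, provided it is not told who owns the vertices. A plain counter has $O(nW)$ states. For deterministic statistics, an exponential bound holds even when the owners are known. These results follow from trade-offs between memory and duration. They also give the deterministic one-pass space complexity of approximating longest increasing subsequences within any factor $\alpha\geq2$, up to logarithmic factors. For parity games, we prove that a deterministic statistic needs $n^{\Theta(1/c)}$ bits to tell plays with no even factorization of length $n$ from plays with one of length $n^c$, when there are $n$ priorities and plays may be arbitrarily long.
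\end{abstract}

\paragraph*{Statistics}

In a parity game, Anke and Boris move a token on a graph whose vertices carry priorities in $1\ldots d$. Anke wins if the largest priority seen infinitely often is even. Calude et al.~\cite{calude} solve these games with a \emph{statistic}, that is, a deterministic finite automaton reading the priorities. Gimbert and Ibsen-Jensen~\cite{gij} explained what it measures.

The \emph{dates} of a word $x=c_1\cdots c_T$ are $0,\ldots,T$. An \emph{even factorization} of length $j$ consists of dates $t_0<\dots<t_j$ such that each factor $c_{t_i+1}\cdots c_{t_{i+1}}$ has an even maximum. Let $\ev(x)$ be the largest such $j$. It is shown in~\cite{gij} that for every $k$ there is a statistic with at most $(d+1)^k+1$ states, including an absorbing state $\top$, such that:
\begin{description}
\item[(S1)] every infinite word won by Anke reaches $\top$;
\item[(S2)] every finite word $x$ that reaches $\top$ has $\ev(x)\geq 2^k$.
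\end{description}
We ask whether anything comparable exists for mean-payoff games, and how accurately a small statistic can measure $\ev$. Logarithms are in base $2$.

\paragraph*{Mean-payoff games}

An \emph{$(n,W)$-game} is a directed graph on $V=\{1,\ldots,n\}$ with integer edge weights in $[-W,W]$. Loops are allowed, parallel edges are not, and every vertex has a successor. Each vertex is owned by one of the players, who chooses the next move there. Anke wins a play if the $\liminf$ of the average weights is nonnegative. The winner has a positional winning strategy~\cite{em}. Under Anke's, every cycle of the play has nonnegative weight. Under Boris's, every cycle has negative weight.

Factorizations have a natural counterpart here. Let $s_t$ be the total weight of the first $t$ moves. Anke's winning strategy excludes a strictly decreasing subsequence of $(s_t)$ with $n+1$ terms, and Boris's excludes a nondecreasing one. By the Erd\H{o}s--Szekeres theorem~\cite{es}, one of the two appears within $n^2$ moves, whatever the size of the weights. One might hope to detect it with a small statistic.

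\paragraph*{Referees}

We allow more than statistics. A \emph{referee} has a finite set $Q$ of states, an initial state $q_0$, a payoff $\pay:Q\to[0,1]$ and a finite set of actions for each player. It reads each move as a triple $e=(u,w,v)$ of source, weight and target. After the move, Anke picks an action $a$, then Boris picks an action $b$, and the current state $q$ is replaced by a state drawn from a distribution $\delta(q,e,a,b)$. Both players see everything. The referee may depend on $n$ and $W$, but it sees neither the owners nor the unused edges. It is \emph{coin-free} if each distribution is a single point, and \emph{deterministic} if in addition the actions are ignored.

Boris maximizes and Anke minimizes the expected payoff of the last state. For $g:Q\to\mathbb{R}$ put
\[
F_{q,e}(g)=\min_a\max_b\sum_{q'}\delta(q,e,a,b)(q')\,g(q')\enspace.
\]
This operator is monotone and commutes with adding a constant. Let $\val_G(t,q,u)$ be the value of the refereed game $G$ at vertex $u$ and state $q$ when $t$ moves remain. Thus $\val_G(0,q,u)=\pay(q)$. For $t\geq1$ the value is the maximum (if Boris owns $u$) or minimum (if Anke does) of $F_{q,e}(\val_G(t-1,\cdot,v))$ over the edges $e=(u,w,v)$.

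The referee \emph{decides} a class of games \emph{in $T\geq1$ moves with gap $\gamma>0$} if there is a threshold $\theta$ such that, throughout the class, $\val_G(T,q_0,u)\leq\theta$ when Anke wins from $u$, and $\val_G(T,q_0,u)\geq\theta+\gamma$ when Boris does.

Two deterministic referees with gap $1$ are classical.
\begin{itemize}
\item {\bf The first cycle}~\cite{em}. Store the play until a cycle closes, and look at its weight. This takes $n$ moves and $O(n\log(nW))$ bits.
\item {\bf The counter}~\cite{zp,brim}. Start from $z=0$, replace $z$ by $\max(0,z-w)$ at each move, and declare Boris the winner once $z>(n-1)W$. This never happens under a positional winning strategy of Anke. Under one of Boris it happens within $2n^2W$ moves, since these split into at least $2nW$ cycles and a simple path. There are $(n-1)W+2$ states.
\end{itemize}
Section~\ref{sec:duration} shows that, for a constant gap and $\log W=o(n)$, every referee has one of these two drawbacks: it uses $\Omega(n)$ bits or more than $W$ moves. Section~\ref{sec:size} draws the consequences. Section~\ref{sec:accuracy} returns to even factorizations.

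\paragraph*{Earlier work}

The closest result is due to Fijalkow, Gawrychowski and Ohlmann~\cite{fgo} (see also~\cite{cfgo}), who prove that separating automata for mean-payoff games need $\Omega(W^{1-1/n})$ states. Those automata read only weights and must reject \emph{every} play lost by Anke. A reduction to reachability games needs less, because both players can play positionally. The quasi-polynomial bound of Czerwi\'nski et al.~\cite{cdfjlp} for parity games makes the same assumption on rejected plays. Kozachinskiy and Vyalyi~\cite{kv} drop it and bound the duration instead. They show that a deterministic automaton deciding parity games in $T$ moves has $\exp(\Omega(n^5/T^4))$ states, which is informative up to $T=n^{5/4}$. Our bounds concern mean-payoff games, and they reach exponential durations.

Actions are used in Lehtinen's register games~\cite{lehtinen}, and coins in the reduction to simple stochastic games of Zwick and Paterson~\cite{zp}. Polynomial time algorithms for mean-payoff games have recently been obtained by other methods (see~\cite{comin} and the work of OpenAI cited there). Our bounds are about what can be read off a play, and do not conflict with them.

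The pruning in Lemma~\ref{lem:prune} is a simple form of a step familiar from lifting theorems such as~\cite{ggks}. The order $\preceq$ in Section~\ref{sec:accuracy} is the reward order of~\cite{vj}, and the upper bound there adapts the binary counter of~\cite{calude,gij} to a larger base.

\section{Duration of refereed mean-payoff games}\label{sec:duration}

\begin{theorem}\label{thm:main}
Suppose that a referee decides $(n,W)$-games in $T$ moves with gap $\gamma$, and let $\lambda=\lceil\log(|Q|n^6W^3/\gamma)\rceil$. Then
\[
\lambda>\frac n8\qquad\text{or}\qquad T>\frac{n^2W}{36\lambda^2}\enspace.
\]
\end{theorem}

We build one game, lost by Anke, in which she can pretend for a long time that all cycles have weight zero. The game she pretends to be playing changes at every move. The following lemma guarantees that she always has many to choose from.

\begin{lemma}\label{lem:prune}
Let $\Omega$ be a nonempty finite set with at most $2^\lambda$ distinguished subsets, called cells. There is a nonempty $\Phi\subseteq\Omega$ such that, for every cell $C$, the set $C\cap\Phi$ is empty or has at least $2^{-\lambda}|\Omega|$ elements.
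\end{lemma}
\begin{proof}
Start from $\Phi=\Omega$. While some cell violates the condition, delete its elements from $\Phi$. Each cell is used at most once, so fewer than $|\Omega|$ elements are deleted.
\end{proof}

A cell that meets $\Phi$ is called \emph{live}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume that $\lambda\leq n/8$ and $T\leq n^2W/(36\lambda^2)$. Put
\[
H=\Big\lfloor\frac n{4\lambda}\Big\rfloor W,\qquad
\ell=\Big\lfloor\frac n{2\lambda}\Big\rfloor,\qquad
\eta=\frac{\gamma}{2T}\enspace.
\]
Since $n/(4\lambda)\geq2$, we have $H-W\geq nW/(12\lambda)$ and $\ell\geq n/(3\lambda)$. Hence $T\leq\ell(H-W)$.

\smallskip\noindent{\bf Games won by Anke.}
Let $\Omega$ be the set of functions $\varphi:V\to\{0,\ldots,H-1\}$. In the game $G_\varphi$ Boris owns every vertex, and there is an edge $(u,\varphi(v)-\varphi(u),v)$ whenever $|\varphi(v)-\varphi(u)|\leq W$. In particular every vertex has a loop. All cycles have weight zero, so Anke wins everywhere. Write $\val_\varphi$ for the values of $G_\varphi$.

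For $1\leq t\leq T$, $q\in Q$, $u\in V$, $0\leq s<H$ and an integer $0\leq j\leq1/\eta$, take the cell
\[
\{\varphi\in\Omega \mid \varphi(u)=s \text{ and } \lfloor\val_\varphi(t,q,u)/\eta\rfloor=j\}\enspace.
\]
There are at most $3T^2|Q|nH/\gamma\leq2^\lambda$ cells. Let $\Phi$ be given by Lemma~\ref{lem:prune}. A cell $C$ \emph{offers} a pair $(v,s)\in V\times\{0,\ldots,H-1\}$ if $\varphi(v)=s$ for some $\varphi\in C\cap\Phi$.

\begin{claim}\label{cla:offer}
A live cell offers all but at most $nW/4$ pairs.
\end{claim}
\begin{proof}
Let $m_v$ be the number of pairs $(v,s)$ that it does not offer. Then
\[
2^{-\lambda}\leq\frac{|C\cap\Phi|}{|\Omega|}\leq\prod_v\Big(1-\frac{m_v}H\Big)\leq e^{-\sum_v m_v/H}\enspace,
\]
so $\sum_v m_v\leq\lambda H\leq nW/4$.
\end{proof}

\begin{claim}\label{cla:layers}
There are disjoint sets $V_0,\ldots,V_{\ell-1}\subseteq V$ and a function $\psi:V\to\{0,\ldots,W-1\}$ with the following property. For every live cell $C$, every $i<\ell$ and every integer $0\leq z\leq H-W$, the cell $C$ offers $(v,z+\psi(v))$ for some $v\in V_i$.
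\end{claim}
\begin{proof}
Choose $\ell$ disjoint sets of size $2\lambda$ and the function $\psi$, uniformly and independently. Fix $C$, $i$ and $z$, and reveal the vertices $v\in V_i$ one at a time, together with $\psi(v)$. Given the previous ones, the pair $(v,z+\psi(v))$ is uniform among at least $(n-2\lambda)W\geq nW/2$ pairs. By Claim~\ref{cla:offer} it is offered with probability at least $1/2$. So the property fails for $(C,i,z)$ with probability at most $2^{-2\lambda}$. There are at most $2^\lambda\ell H<2^{2\lambda}$ such triples.
\end{proof}

\smallskip\noindent{\bf A game won by Boris.}
In the game $Y$ Anke owns every vertex. There is an edge from each $u\in V_i$ to each $v\in V_{(i+1)\bmod\ell}$. Its weight is $\psi(v)-\psi(u)$ if $i<\ell-1$, and $\psi(v)-\psi(u)-1$ if $i=\ell-1$. The remaining vertices have a loop of weight $-1$. This is an $(n,W)$-game in which all cycles are negative, so Boris wins everywhere.

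For $0\leq i\leq T$ let $z_i=H-W-\lfloor i/\ell\rfloor$, which is nonnegative. If a play starts in $V_0$ and moves from $u$ at date $i$ to $v$ at date $i+1$, then this move has weight $(z_{i+1}+\psi(v))-(z_i+\psi(u))$.

\begin{claim}\label{cla:pretend}
Let $i,t\geq0$ with $i+t=T$, and let $u\in V_{i\bmod\ell}$. For every $q\in Q$ and every $\varphi\in\Phi$ with $\varphi(u)=z_i+\psi(u)$,
\[
\val_Y(t,q,u)\leq\val_\varphi(t,q,u)+t\eta\enspace.
\]
\end{claim}
\begin{proof}
We use induction on $t$. For $t=0$ both sides are $\pay(q)$. For $t\geq1$, let $C$ be the cell with parameters $t,q,u$ that contains $\varphi$. It is live. By Claim~\ref{cla:layers} there are $v\in V_{(i+1)\bmod\ell}$ and $\varphi'\in C\cap\Phi$ with $\varphi'(v)=z_{i+1}+\psi(v)$. Also $\varphi'(u)=\varphi(u)$. So the edge $e$ of $Y$ from $u$ to $v$ is an edge of $G_{\varphi'}$, with the same weight. Therefore
\begin{align*}
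\val_Y(t,q,u)&\leq F_{q,e}(\val_Y(t-1,\cdot,v)) &&\text{(Anke owns $u$ in $Y$)}\\
&\leq F_{q,e}(\val_{\varphi'}(t-1,\cdot,v))+(t-1)\eta &&\text{(induction, for all states)}\\
&\leq \val_{\varphi'}(t,q,u)+(t-1)\eta &&\text{(Boris owns $u$ in $G_{\varphi'}$)}\\
&\leq \val_\varphi(t,q,u)+t\eta &&\text{($\varphi,\varphi'\in C$).}\qedhere
\end{align*}
\end{proof}

Some cell is live, because the cells cover $\Omega$. By Claim~\ref{cla:layers} there are $u\in V_0$ and $\varphi\in\Phi$ with $\varphi(u)=z_0+\psi(u)$. Claim~\ref{cla:pretend} gives
$\theta+\gamma\leq\val_Y(T,q_0,u)\leq\val_\varphi(T,q_0,u)+\gamma/2\leq\theta+\gamma/2$, a contradiction.
\end{proof}

\paragraph*{When the owners are known}

The games $G_\varphi$ and $Y$ have different owners. In~\cite{calude,gij} the players alternate, so a statistic could know whose turn it is. We show that a deterministic referee still needs linear memory or $\Omega(W)$ moves. Fix two disjoint sets $A$ and $B$ of $n$ vertices each. A game on $A\cup B$ is \emph{alternating} if Anke owns $A$, Boris owns $B$, and every edge goes from one set to the other.

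\begin{theorem}\label{thm:alt}
Suppose that a deterministic referee decides alternating games with weights in $[-W,W]$ in an even number $T$ of moves. Let $\lambda=\lceil\log(|Q|nW^2)\rceil$. Then $\lambda>n/512$ or $T\geq\lfloor W/2\rfloor$.
\end{theorem}
\begin{proof}
Assume that $\lambda\leq n/512$ and $T+1\leq\lfloor W/2\rfloor$. Let $L=\{0,\ldots,W-1\}$.

\smallskip\noindent{\bf Games won by Anke.}
Let $\Omega$ be the set of pairs $\omega=(\varphi,\sigma)$ with $\varphi:A\cup B\to L$ and $\sigma:A\to B$. The game $G_\omega$ has the edges $a\to\sigma(a)$ and all edges from $B$ to $A$. An edge $u\to v$ has weight $\varphi(v)-\varphi(u)$. Anke wins and never has a choice.

For even $t\in0\ldots T$, the cell $C(t,q,b,s)$ consists of the $\omega$ such that $\varphi(b)=s$ and some path of $t$ moves in $G_\omega$ ends in $b\in B$ and takes the referee from $q_0$ to $q$. We call $t$ its date. We add $\Omega$ itself as a cell of date $-2$. There are at most $2^\lambda$ cells. Let $\Phi$ be given by Lemma~\ref{lem:prune}.

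A cell $C$ \emph{offers} $(a,s_1,b',s_2)\in A\times L\times B\times L$ if some $\omega\in C\cap\Phi$ has $\varphi(a)=s_1$, $\sigma(a)=b'$ and $\varphi(b')=s_2$. For $t<T$, the \emph{successor} of $C(t,q,b,s)$ by this quadruple is $C(t+2,q',b',s_2)$, where $q'$ is reached from $q$ by the moves $(b,s_1-s,a)$ and $(a,s_2-s_1,b')$. The successor of $\Omega$ is $C(0,q_0,b',s_2)$. The successor by an offered quadruple contains the same $\omega$, so it is live.

Fix a live cell, and let $\mu$ be the fraction of quadruples that it does not offer. Choose $\omega\in\Omega$ uniformly. For $b\in B$, let $g_b$ be the fraction of pairs $(a,s)$ for which $(a,s,b,\varphi(b))$ is not offered. Given $\varphi$ on $B$, the pairs $(\varphi(a),\sigma(a))$ are independent. So the conditional probability that $(a,\varphi(a),\sigma(a),\varphi(\sigma(a)))$ is offered for all $a$ is at most $e^{-\sum_b g_b}$. The $g_b$ are independent, their sum has mean $n\mu$, and $e^{-g}\leq1-g/2$ on $[0,1]$. Hence $2^{-\lambda}\leq e^{-n\mu/2}$ and $\mu\leq2\lambda/n\leq1/256$.

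Call $(a,s)$ \emph{rich} for the cell if $(a,s,b',s')$ is offered for at least $15/16$ of the pairs $(b',s')$. By Markov's inequality, at least $15/16$ of the pairs $(a,s)$ are rich.

\smallskip\noindent{\bf A game won by Boris.}
Choose enumerations $a_1,\ldots,a_n$ of $A$ and $b_1,\ldots,b_n$ of $B$, and a function $\psi:A\cup B\to\{0,\ldots,\lceil W/2\rceil-1\}$, uniformly and independently. The game $Y$ has the edges $b_i\to a_i$ and all edges from $A$ to $B$. An edge $u\to v$ has weight $\psi(v)-\psi(u)-1$. Boris wins and never has a choice. For $0\leq t\leq T+1$ put $h(v,t)=\psi(v)+T+1-t\in L$. The weights along a path $v_0v_1\cdots$ of $Y$ are the successive differences of $h(v_t,t)$.

Fix a live cell $C$ of date $t<T$ and a pair $(a,s)$ rich for it. An index $i$ is \emph{good} if $C$ offers $(a,s,b_i,h(b_i,t+2))$, and $(a_i,h(a_i,t+3))$ is rich for the corresponding successor. Reveal $b_i,\psi(b_i),a_i,\psi(a_i)$ for $i=1,\ldots,\lceil n/2\rceil$ in this order. Each of the two new pairs is uniform among at least $nW/4$ pairs, so each of the two conditions fails with conditional probability at most $1/4$. Thus no index is good with probability at most $2^{-n/2}$. There are at most $2^{2\lambda}<2^{n/2}$ choices of $C$ and $(a,s)$. We may therefore fix $Y$ so that every choice has a good index.

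Start from the cell $\Omega$ and any pair rich for it, and follow good indices. This produces a path $v_0\cdots v_T$ of $Y$ such that $C(t,q_t,v_t,h(v_t,t))$ is live for all even $t$, where $q_t$ is the state of the referee at date $t$. So $q_T$ is also reached by a path of $T$ moves in some $G_\omega$. Anke can force the first path and Boris can force the second. Hence $\theta+\gamma\leq\pay(q_T)\leq\theta$, a contradiction.
\end{proof}

Two gaps remain. Theorem~\ref{thm:main} stops at about $n/8$ bits, whereas the first cycle uses $O(n\log(nW))$. Below that threshold, the theorem determines the best duration only up to a factor $O(\lambda^2)$.

\section{Size of reductions and of streaming algorithms}\label{sec:size}

\paragraph*{Reductions to reachability games}

A coin-free referee with an absorbing state $\top$ is a \emph{reduction to reachability} if, for one designated player, winning the mean-payoff game is always equivalent to being able to force a visit to $\top$. This is the analogue of the theorem of Calude et al. No bound on the duration is assumed. The counter is an example, and it is nearly optimal.

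\begin{corollary}\label{cor:reach}
For $W\leq2^{n/40}$, every reduction of $(n,W)$-games to reachability has $\Omega(nW/\log^2(nW))$ states. Every deterministic reduction to reachability of alternating games with $W=2^{\lfloor n/2000\rfloor}$ has $2^{\Omega(n)}$ states.
\end{corollary}
\begin{proof}
There are $n|Q|$ pairs of a vertex and a state. A player who can force $\top$ can thus do so within $T=n|Q|$ moves, and the referee decides the games in $T$ moves with gap $1$. We may assume $|Q|\leq nW$. In Theorem~\ref{thm:main} we then have $\lambda\leq\log(n^7W^4)+1$, which is at most $n/8$ for large $n$. Hence $|Q|>nW/(36\lambda^2)$.

For alternating games take $T=2n|Q|$. Theorem~\ref{thm:alt} gives $\log|Q|\geq n/512-n/1000-\log n-1$ or $2n|Q|\geq\lfloor W/2\rfloor$.
\end{proof}

\paragraph*{Reductions to parity games}

Now give a priority to each state of a coin-free referee. It is a \emph{reduction to parity} if Anke wins the mean-payoff game exactly when she can force the sequence of states to satisfy the parity condition.

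\begin{corollary}
For $W=2^{\lfloor n/40\rfloor}$, every reduction of $(n,W)$-games to parity has $2^{\Omega(\sqrt n)}$ states.
\end{corollary}
\begin{proof}
We may assume that the priorities are at most $d=|Q|+1$. Feed them to the statistic of Calude et al.\ with $k=\lceil\log(n|Q|)\rceil$. If Anke wins the product parity game, she forces $\top$ by (S1). Otherwise Boris has a positional winning strategy in it~\cite{zielonka}. Under that strategy there is no even factorization of length $n|Q|$, since two of its dates would have the same vertex and state, closing a cycle with an even maximum. So he avoids $\top$ by (S2). We have obtained a reduction to reachability with $2^{O(\log^2(n|Q|))}$ states, and Corollary~\ref{cor:reach} applies.
\end{proof}

\paragraph*{Monotone subsequences}

A sequence of $L>n^2$ distinct integers has an increasing or a decreasing subsequence with $n+1$ terms. Finding out which one it has takes about $n$ bits, even when $L$ is far larger than $n^2$.

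\begin{corollary}\label{cor:lis}
Consider deterministic algorithms that make one pass over $L$ distinct integers in $[-L^3,L^3]$.
\begin{enumerate}
\item Let $L>n^2$. Telling inputs with no increasing subsequence of $n+1$ terms from inputs with no decreasing one requires $n/8-O(\log L)$ bits.
\item Let $2\leq\alpha\leq L$. Approximating the length of the longest increasing subsequence from below within a factor $\alpha$ requires $\sqrt{L/\alpha}/8-O(\log L)$ bits, and $O(\sqrt{L/\alpha}\,\log L)$ bits suffice.
\end{enumerate}
\end{corollary}

The $\Omega(\sqrt L)$ bounds of G\'al and Gopalan~\cite{gg} and of Erg\"un and Jowhari~\cite{ej} concern factors close to $1$, and also hold for a constant number of passes. The algorithm in the second item is that of Gopalan et al.~\cite{gjkk}. We recall its analysis because $\alpha$ is large.

\begin{proof}
For the first item, take an algorithm using $S$ bits. Let $W=L$ and $T=L-1$. A referee stores the date $t$ and the total weight $s_t$, and feeds the distinct numbers $Ls_t+t$, for $0\leq t\leq T$, to the algorithm. Under a positional winning strategy of Anke, the numbers produced at any one vertex increase, so there is no decreasing subsequence with $n+1$ terms. Under one of Boris they decrease, so there is no increasing one. The referee thus decides $(n,W)$-games with gap $1$, and $\lambda=S+O(\log L)$. If $\lambda\leq n/8$, Theorem~\ref{thm:main} would give $T>64L/36$, which is false.

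For the second item, let $n$ be the largest integer with $\alpha n^2<L$. If $n=0$ there is nothing to prove. Otherwise, an input with no decreasing subsequence of $n+1$ terms has an increasing one with at least $L/n>\alpha n$ terms. So the approximation solves the problem of the first item.

For the upper bound, store pairs (length, last value) of increasing subsequences. Each new number adds one pair, by extending the longest stored subsequence that it can extend, possibly the empty one. Let $\Lambda$ be the largest stored length. After every $k$ numbers, keep for each $i\in1\ldots k$ only a pair of least last value among those of length at least $i\Lambda/k$. This preserves $\Lambda$ and shortens the best continuation by at most $\Lambda/k$. So the true length is at most $(1+L/k^2)$ times the final $\Lambda$. Take $k=\lceil\sqrt{L/(\alpha-1)}\rceil$.
\end{proof}

\section{Accuracy of statistics for parity games}\label{sec:accuracy}

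Property (S2) gives a lower bound on $\ev$, and (S1) says only that this bound eventually grows. We now determine how far behind it may lag. Consider the statistics over $1\ldots d$ in which a word with $\ev<n$ and a word with $\ev\geq N$ never lead to the same state, whatever their lengths. Let $\mem(d,n,N)$ be the logarithm of their least number of states, or $\infty$ if there is none. It is nondecreasing in $n$ and nonincreasing in $N$.

\begin{theorem}\label{thm:acc}
Let $r,k,R\geq1$ and $B,K\geq2$ be integers.
\begin{enumerate}
\item If $d>2rkKR$, then $\mem\big(d,(k+1)^r,R^r\big)\geq k\log K$.
\item For all $d$, we have $\mem\big(d,B^r,B^r(d+1)^{r-1}\big)\leq rB\log(d+2)+1$.
\end{enumerate}
\end{theorem}

\begin{corollary}
\begin{enumerate}
\item Fix a non-integer $\rho>0$, and $\varepsilon>0$ smaller than its distance to the nearest integer. For large $d$ and $2^{\lceil\rho\rceil}\leq n\leq d^\varepsilon$,
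\[
\mem(d,n,d^\rho)=\Theta\big(n^{1/\lceil\rho\rceil}\log d\big)\enspace.
\]
\item For a fixed integer $c\geq2$, the value $\mem(n,n,n^c)$ is $\Omega(n^{1/(c+2)})$ and $O(n^{1/(c-1)}\log n)$.
\item For fixed $a\geq3$, the least $N$ with $\mem(n,n,N)\leq\log^a n$ is $n^{\Theta(\log n/\log\log n)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first two items take $k=\lfloor n^{1/r}\rfloor-1$ for the lower bound and $B=\lceil n^{1/r}\rceil$ for the upper bound. In the first item, let $r=\lceil\rho\rceil$, $R=\lceil d^{\rho/r}\rceil$ and $K=\lfloor(d-1)/(2rkR)\rfloor=d^{\Omega(1)}$. In the second, the lower bound uses $r=c+2$, $R=\lceil n^{c/r}\rceil$ and $K=2$, and the upper bound uses $r=c-1$.

In the third item, the lower bound uses $k=\lfloor\log^a n\rfloor+1$, $K=2$, $R=\lceil\sqrt n\rceil$ and $r=\lfloor\log n/\log(k+1)\rfloor$. The upper bound uses $B=\lceil\log n\rceil$ and $r=\lceil\log n/\log B\rceil$.
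\end{proof}

\paragraph*{The lower bound}

Let $D=kKR$ and let $b$ be odd. We name the priorities $b+2D,\ldots,b+1$, in decreasing order,
\[
\pop(1)>\push(1)>\pop(2)>\push(2)>\dots>\pop(D)>\push(D)\enspace.
\]
Pushes are even and pops are odd. A \emph{program} is a word over these priorities in which every push is smaller than the letter just before it, if there is one. It acts on a set, the \emph{stack}, which is initially empty: $\push(p)$ adds $p$, and $\pop(p)$ removes all elements $\geq p$. By induction on the length, just before $\push(p)$ all elements of the stack are smaller than $p$. The \emph{height} of a program is the largest size that its stack reaches.

\begin{lemma}\label{lem:height}
The height of a program $x$ is $\ev(x)$.
\end{lemma}
\begin{proof}
Consider a factor with maximum $\push(p)$. This letter occurs only at the start of the factor, since the letter before it is larger. All other letters of the factor have arguments $>p$. So $p$ and the earlier contents of the stack survive, and the factor increases the size of the stack. Hence the height is at least $\ev(x)$.

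Conversely, suppose that the stack contains $p_1<\dots<p_j$ at some date. These elements were pushed in this order, and all letters read while $p_i$ is in the stack are smaller than $\push(p_i)$. Cutting just before each of these pushes, and just after the last, gives an even factorization of length $j$.
\end{proof}

\begin{lemma}\label{lem:fool}
Let $q$ be a state of a statistic with fewer than $K^k$ states. There are programs $x$ and $y$ that lead from $q$ to the same state, with $\ev(x)\leq k$ and $\ev(y)\geq R$.
\end{lemma}
\begin{proof}
Split $1\ldots D$ into consecutive intervals $I_1,\ldots,I_k$ of length $KR$. Call a program \emph{low} if its height is $k$ and its final stack has one element in each $I_j$. We view that stack as a vector in $I_1\times\dots\times I_k$. For each state $p$ reached from $q$ by a low program, let $m(p)$ be the lexicographically largest final stack of such a program.

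Cutting each $I_j$ into $K$ intervals of length $R$ gives $K^k$ disjoint boxes. One of them, say $J_1\times\dots\times J_k$, contains no vector $m(p)$. Let $f_j=\min J_j$. We maintain programs $x,y$ and a vector $h$ in this box such that:
\begin{itemize}
\item $x$ and $y$ lead from $q$ to the same state $p$;
\item $x$ is low and its final stack is $h$;
\item the final stack of $y$ is $\bigcup_j\{f_j,\ldots,h_j\}$.
\end{itemize}
Initially $x=y=\push(f_1)\cdots\push(f_k)$. If $h_j=\max J_j$ for some $j$, then $y$ has height at least $R$, and Lemma~\ref{lem:height} finishes the proof.

Otherwise, note that $m(p)$ is not in the box, so it is lexicographically larger than $h$. Let $j$ be the first coordinate where they differ. Replace $x$ by a low program that leads to $p$ with final stack $m(p)$, and append to both $x$ and $y$ the word
\[
\pop(h_j+1)\,\push(h_j+1)\,\push(f_{j+1})\cdots\push(f_k)\enspace.
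\]
In $x$ the pop removes the $j$th element, because $m(p)_j>h_j$. In $y$ it removes nothing from $J_j$. So the three conditions hold for $(h_1,\ldots,h_{j-1},h_j+1,f_{j+1},\ldots,f_k)$. The vector has increased lexicographically, hence the process stops.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}, first item]
Take a statistic with fewer than $K^k$ states and transition function $\delta$. We show by induction on $i\leq r$ that for every state $q$ there are words $x_q,y_q$ over $1\ldots 2iD+1$ with
\[
\delta(q,x_q)=\delta(q,y_q),\qquad \ev(x_q)+1\leq(k+1)^i,\qquad \ev(y_q)+1\geq(R+1)^i\enspace.
\]
For $i=r$ and the initial state, this proves the item. For $i=0$ take empty words.

Given the words for $i$, let $b=2iD+1$. For $c\in b+1\ldots b+2D$ define $\delta'(q,c)=\delta(q,x_qc)=\delta(q,y_qc)$. Apply Lemma~\ref{lem:fool} to $\delta'$ and a state $q$, obtaining $x=c_1\cdots c_m$ and $y$. Let $p_0=q,p_1,\ldots,p_m$ be the run of $\delta'$ on $x$, and put
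\[
X=x_{p_0}\,c_1\,x_{p_1}\cdots c_m\,x_{p_m}\enspace.
\]
Define $Y$ in the same way from $y$ and the words $y_p$. Then $\delta(q,X)=\delta(q,Y)$.

The dates of $X$ fall into $m+1$ groups, namely the dates of the words $x_{p_j}$. Between dates of groups $j<j'$ the maximum is that of $c_{j+1}\cdots c_{j'}$. So a set of dates is an even factorization of $X$ exactly when the groups it meets form one of $x$, and its part in each of these groups forms one of $x_{p_j}$. The same holds for $Y$. Counting dates gives $\ev(X)+1\leq(k+1)^{i+1}$ and $\ev(Y)+1\geq(R+1)^{i+1}$.
\end{proof}

\paragraph*{The upper bound}

A statistic with an absorbing state $\top$ \emph{fires} when it enters $\top$. It is an \emph{$(n,N)$-detector} if it fires only at a date where an even factorization of length $n$ ends, and it reaches $\top$ on every word with $\ev\geq N$.

Our detectors consist of \emph{registers} with values in $\{0,1,\ldots,d,\infty\}$, where $\infty$ counts as odd. Order these values by
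\[
\infty\prec\dots\prec3\prec1\prec0\prec2\prec4\prec\cdots\enspace.
\]
On reading $c$, every register $a$ is first \emph{raised} to $\max(a,c)$. After that, a register with an odd value may be \emph{reset} to $0$. Raising preserves $\preceq$, and a reset increases a register for $\preceq$. So if a factor has maximum $c$, the values $a$ before and $a'$ after it satisfy
\begin{equation}\label{eq:mono}
a'\succeq\max(a,c)\enspace,
\end{equation}
and this already holds just after the last raising. If $c$ is even, then $a'\succeq a$.

\begin{lemma}\label{lem:exact}
There is a $(B,B)$-detector with at most $(d+2)^B$ states other than $\top$.
\end{lemma}
\begin{proof}
Use registers $a_0,\ldots,a_{B-1}$, with initially $a_0=0$ and the others $\infty$. After raising, let $J$ be the largest index of an even register, or $-1$ if there is none. Fire if $J=B-1$, and otherwise reset $a_{J+1}$.

By induction, a finite $a_j$ is the maximum read since a date where an even factorization of length $j$ ends. So firing is justified. Now take an even factorization $t_0<\dots<t_B$. Some register is even at date $t_0$. If $a_j$ is even at date $t_i$, then by~\eqref{eq:mono} we have $J\geq j$ at date $t_{i+1}$. The largest index of an even register thus increases with each factor, and the detector fires by date $t_B$.
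\end{proof}

\begin{lemma}\label{lem:compose}
From an $(n,N)$-detector one obtains a $(Bn,B(d+1)N)$-detector by adding $B-1$ registers.
\end{lemma}
\begin{proof}
Add registers $a_1,\ldots,a_{B-1}$, initially $\infty$. The \emph{head} is the largest index of an even register, or $0$ if there is none. Let $J$ be the head before a letter is read. The update has three steps.
\begin{enumerate}
\item Raise the registers and pass the letter to the given, inner detector.
\item If the inner detector fires and the head is still $J$, reset $a_{J+1}$, or fire if $J=B-1$.
\item If the head now differs from $J$, restart the inner detector.
\end{enumerate}
Note that the inner detector is restarted whenever it fires, unless the whole detector fires.

\smallskip\noindent{\bf Firing is justified.}
We show by induction that when the second step applies, an even factorization of length $(J+1)n$ ends at the current date. The inner detector provides one of length $n$, starting at a date $t$ not earlier than its last restart. This suffices if $J=0$. Otherwise $a_J$ was last reset at a date $s\leq t$, where one of length $Jn$ ends. The head was $J$ at date $t$, so $a_J$ was even then. Hence $s=t$ or the factor between $s$ and $t$ has an even maximum, and the two factorizations can be joined.

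\smallskip\noindent{\bf Long factorizations are detected.}
Let $t_0<\dots<t_m$ be an even factorization of a word on which the detector does not fire. At each $t_i$ record the triple $(J,a_J,a_{J+1})$, where $J$ is the head, and $a_0=0$ and $a_B=\infty$ are constants. By~\eqref{eq:mono}, all registers are $\preceq$-nondecreasing along these dates, and so the head is nondecreasing. For a fixed head, $a_J$ is even and $a_{J+1}$ is odd, so this pair takes at most $d+1$ values. There are thus at most $B(d+1)$ triples, each recorded at consecutive dates $t_i$.

Suppose that $t_i$ and $t_{i+1}$ have the same triple, and let $c$ be the even maximum between them. By~\eqref{eq:mono}, at date $t_i$ we have $c\leq a_J$ if $J\geq1$, and $c<a_j$ for all $j>J$. So the head stays $J$ in this factor until the inner detector fires. If it did fire, either the detector would fire, or $a_{J+1}$ would be reset and remain at most $c$ until $t_{i+1}$. Both are excluded. Hence the inner detector neither fires nor restarts in this factor.

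This cannot hold for $N$ consecutive factors, since the inner detector would then have read a word with $\ev\geq N$ without firing. So each triple is recorded at most $N$ times, and $m<B(d+1)N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}, second item]
Apply Lemma~\ref{lem:compose} $r-1$ times to the detector of Lemma~\ref{lem:exact}. The result is a $(B^r,B^r(d+1)^{r-1})$-detector with at most $(d+2)^{rB}+1$ states.
\end{proof}

\begin{thebibliography}{99}

\bibitem{brim}
L.~Brim, J.~Chaloupka, L.~Doyen, R.~Gentilini, and J.-F. Raskin.
\newblock Faster algorithms for mean-payoff games.
\newblock {\em Formal Methods in System Design}, 38:97--118, 2011.

\bibitem{calude}
C.~S. Calude, S.~Jain, B.~Khoussainov, W.~Li, and F.~Stephan.
\newblock Deciding parity games in quasipolynomial time.
\newblock In {\em STOC}, 2017.

\bibitem{cfgo}
T.~Colcombet, N.~Fijalkow, P.~Gawrychowski, and P.~Ohlmann.
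\newblock The theory of universal graphs for infinite duration games.
\newblock arXiv:2104.05262, 2021.

\bibitem{comin}
C.~Comin.
\newblock Explicit strongly polynomial bounds for mean-payoff and parity games.
\newblock arXiv:2612.09645, 2026.

\bibitem{cdfjlp}
W.~Czerwi\'nski, L.~Daviaud, N.~Fijalkow, M.~Jurdzi\'nski, R.~Lazi\'c, and P.~Parys.
\newblock Universal trees grow inside separating automata: Quasi-polynomial lower bounds for parity games.
\newblock In {\em SODA}, 2019. arXiv:1807.10546.

\bibitem{em}
A.~Ehrenfeucht and J.~Mycielski.
\newblock Positional strategies for mean payoff games.
\newblock {\em International Journal of Game Theory}, 8:109--113, 1979.

\bibitem{es}
P.~Erd\H{o}s and G.~Szekeres.
\newblock A combinatorial problem in geometry.
\newblock {\em Compositio Mathematica}, 2:463--470, 1935.

\bibitem{ej}
F.~Erg\"un and H.~Jowhari.
\newblock On distance to monotonicity and longest increasing subsequence of a data stream.
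\newblock In {\em SODA}, 2008.

\bibitem{fgo}
N.~Fijalkow, P.~Gawrychowski, and P.~Ohlmann.
\newblock Value iteration using universal graphs and the complexity of mean payoff games.
\newblock In {\em MFCS}, 2020.

\bibitem{gg}
A.~G\'al and P.~Gopalan.
\newblock Lower bounds on streaming algorithms for approximating the length of the longest increasing subsequence.
\newblock In {\em FOCS}, 2007.

\bibitem{ggks}
A.~Garg, M.~G\"o\"os, P.~Kamath, and D.~Sokolov.
\newblock Monotone circuit lower bounds from resolution.
\newblock In {\em STOC}, 2018.

\bibitem{gij}
H.~Gimbert and R.~Ibsen-Jensen.
\newblock A short proof of correctness of the quasi-polynomial time algorithm for parity games.
\newblock arXiv:1702.01953, 2017.

\bibitem{gjkk}
P.~Gopalan, T.~S. Jayram, R.~Krauthgamer, and R.~Kumar.
\newblock Estimating the sortedness of a data stream.
\newblock In {\em SODA}, 2007.

\bibitem{kv}
A.~Kozachinskiy and M.~Vyalyi.
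\newblock An application of communication complexity, Kolmogorov complexity and extremal combinatorics to parity games.
\newblock arXiv:1902.07175, 2019.

\bibitem{lehtinen}
K.~Lehtinen.
\newblock A modal $\mu$ perspective on solving parity games in quasi-polynomial time.
\newblock In {\em LICS}, 2018.

\bibitem{vj}
J.~V\"oge and M.~Jurdzi\'nski.
\newblock A discrete strategy improvement algorithm for solving parity games.
\newblock In {\em CAV}, 2000.

\bibitem{zielonka}
W.~Zielonka.
\newblock Infinite games on finitely coloured graphs with applications to automata on infinite trees.
\newblock {\em TCS}, 200:135--183, 1998.

\bibitem{zp}
U.~Zwick and M.~Paterson.
\newblock The complexity of mean payoff games on graphs.
\newblock {\em TCS}, 158:343--359, 1996.

\end{thebibliography}
\end{document}
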